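\documentclass[11pt]{article}
\usepackage{fullpage,times}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}{Claim}[theorem]
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\Conf}{\ensuremath{\mathsf{Conf}}}
\newcommand{\Cost}{\ensuremath{\mathsf{Cost}}}
\newcommand{\optConf}{\ensuremath{\mathsf{optConf}}}
\newcommand{\optVal}{\ensuremath{\mathsf{optConfVal}}}
\newcommand{\optDec}{\ensuremath{\mathsf{optConfDec}}}
\newcommand{\optCost}{\ensuremath{\mathsf{optCost}}}
\newcommand{\lexsat}{\ensuremath{\mathsf{LexSAT}}}
\newcommand{\FPNP}{\ensuremath{\mathrm{FP}^{\mathrm{NP}}}}
\newcommand{\poly}{\mathrm{poly}}

\title{Confidence Maximization with Few Variables}
\author{Claude}
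\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Over the Boolean semiring, a formula with few variables is easy to optimize: one runs through its truth table, however the formula is presented. We ask what remains of this over the Viterbi semiring, where variables take confidence scores in $[0,1]$ and negation is $1-x$. The problem \optConf\ of finding scores that maximize the confidence of a formula was introduced by Pavan, Meel, Vinodchandran and Bhattacharyya.

The answer depends on the presentation. For circuits in negation normal form, we show that \optConf\ is \FPNP-complete for every fixed number of variables, \emph{even for a single variable}. For formulae, the problem takes polynomial time for each fixed number $n$ of variables, but it is W[SAT]-hard with parameter $n$, and W[2]-hard already at depth three. For CNF formulae, we give an exact algorithm whose running time is $3^n$ times a polynomial. We show that any smaller base would yield a base smaller than $2$ for satisfiability of CNF formulae of unbounded clause width.
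\end{abstract}

\section{Introduction}\label{sec:intro}

Semiring semantics evaluates a logical formula by reading disjunction as addition and conjunction as multiplication in a semiring~\cite{GKT07,GT17}. In the Viterbi semiring $\mathbb V=([0,1],\max,\cdot,0,1)$, the values are understood as confidence scores. An interpretation $\pi$ gives a score $\pi(x)$ to each variable $x$ and the score $1-\pi(x)$ to $\neg x$. A formula $\varphi$ in negation normal form then receives a confidence $\Conf(\varphi,\pi)$.

Pavan, Meel, Vinodchandran and Bhattacharyya~\cite{PMVB23} introduced the problem \optConf\ of finding an interpretation of maximum confidence, and the problem \optVal\ of computing that maximum. They placed both in \FPNP\ and proved them hard for $\mathrm{FP}^{\mathrm{NP}[\log]}$. Their hardness proofs spend at least one confidence variable on each variable of a Boolean instance. In the Boolean setting many variables are necessary for hardness, because a CNF formula, a general formula or a circuit on $n$ variables can be optimized with $2^n$ evaluations.

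In this work, we ask whether the same is true of confidence: \emph{is there a truth-table method for the Viterbi semiring?} No fixed finite list of interpretations can serve, since the conjunction of $a$ copies of $x$ and $b$ copies of $\neg x$ is maximized only at $\pi(x)=a/(a+b)$. The question is therefore whether \optConf\ can be solved in time $f(n)$ times a polynomial in the input size, and if so, for which $f$. We find three different answers for circuits, formulae and CNF formulae.

To our knowledge, this question has not been considered before. The nearest work concerns the parameters of statistical models. Maximizing the Viterbi score of a probabilistic grammar is NP-hard when the number of parameters is unbounded~\cite{CS10}. With a fixed number of parameters and polynomial degree, the relevant Newton polytopes have only polynomially many vertices~\cite{PS04}. Without a degree bound, small monotone circuits can have Newton polytopes whose planar projections have exponentially many vertices~\cite{HY21}, and small input-convex maxout networks approximate the parabola to exponential accuracy~\cite{HKS26}. These two results concern expressive power and do not give computational hardness. Concave minimization over planar projections of \emph{general} polytopes is NP-hard~\cite{PV91}. In our one-variable problem, by contrast, the objective is a fixed entropy function, and the polygon must be built from two points using only Minkowski sums and convex hulls of unions.

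\subsection{Our Results}

Throughout, $n$ is the number of variables and $m$ is the size of the input, or its number of clauses if it is a CNF formula.

\begin{enumerate}[leftmargin=15pt]
\item For circuits in negation normal form, that is, formulae whose subformulae may be shared, \optConf\ is \FPNP-complete for every fixed $n\ge1$. Its decision version is NP-complete (Theorems~\ref{thm:circupper} and~\ref{thm:onevar}). The hard instances consist of $\wedge$ and $\vee$ gates over the two leaves $x$ and $\neg x$, with no numerical weights.

\item For formulae, \optConf\ can be solved in time $m^{O(n)}$, which follows readily from~\cite{PMVB23}. We show that the decision version, with parameter $n$, is W[SAT]-hard and lies in W[P]. It is W[2]-hard for conjunctions of DNF formulae (Theorem~\ref{thm:formula}).

\item For CNF formulae, and for disjunctions of them, \optConf\ can be solved in time $3^n$ times a polynomial (Theorem~\ref{thm:dp}).

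\item If \optVal\ for CNF formulae can be solved in time $3^{\alpha n}\poly(n+m)$, then CNF satisfiability can be solved in time $2^{(\alpha+\varepsilon)n}\poly(n+m)$ for every $\varepsilon>0$ (Theorem~\ref{thm:three}). Clause width is unbounded in both problems, and clauses may be repeated. The base $3$ is unconditionally optimal for deterministic algorithms that can only evaluate the formula, when tautological clauses and exponentially many clauses are allowed (Theorem~\ref{thm:query}).
\end{enumerate}

Informally, one confidence variable does the work of $\log_2 3$ Boolean variables in a CNF formula, of $\Theta(\log m)$ in a general formula, and of $m^{\Omega(1)}$ in a circuit.

\begin{remark}
By Item 4, the base $3$ is optimal under the hypothesis that satisfiability of CNF formulae of unbounded width has no $(2-\varepsilon)^n\poly(n+m)$ algorithm~\cite{CDL16}. We do not assume the Exponential Time Hypothesis. The subexponential algorithms for fixed-width satisfiability announced in 2026 are not known to refute either the unbounded-width hypothesis or $\mathrm{FPT}\neq\mathrm{W}[1]$; see~\cite{KPS26}.
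\end{remark}

\noindent\emph{Organization.} Section~\ref{sec:prelims} fixes notation and recalls the results we use. Sections~\ref{sec:circuits}, \ref{sec:formulae} and~\ref{sec:cnf} treat circuits, formulae and CNF formulae, and can be read independently. Section~\ref{sec:conclusion} lists open problems.

\section{Preliminaries}\label{sec:prelims}

All formulae and circuits are in negation normal form unless they are called Boolean. The size of a formula is its number of literal occurrences. A \emph{circuit} is a directed acyclic graph with one output, whose leaves are literals and whose other nodes are $\wedge$ or $\vee$ gates with two inputs, possibly equal. Its size is its number of nodes, and its meaning is that of the formula obtained by unfolding it. The constants $0$ and $1$ can be eliminated over $\mathbb V$ by the usual rules, so we omit them.

A \emph{clause} is a nonempty set of literals, and a CNF formula is a multiset of clauses. A set of literals is \emph{consistent} if it contains no complementary pair. Other clauses are \emph{tautological}. We write $\varphi^r$ for the conjunction of $r$ copies of $\varphi$, and drop this factor when $r=0$. In a circuit, $\varphi^r$ takes $O(\log r)$ additional gates by repeated squaring.

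An \emph{interpretation} $\pi$ maps the variables to $[0,1]$, and we put $\pi(\neg x)=1-\pi(x)$. The value $\Conf(\varphi,\pi)$ is computed by taking maxima at $\vee$ and products at $\wedge$. Its maximum over $\pi$ is $\optVal(\varphi)$. It is convenient to use
\[
\Cost(\varphi,\pi)=-\log_4\Conf(\varphi,\pi)\in[0,\infty],\qquad \optCost(\varphi)=\min_\pi\Cost(\varphi,\pi).
\]
Costs are minimized at $\vee$ and added at $\wedge$. With base $4$, we have $\optCost(x\wedge\neg x)=1$.

\subsection{Problems, Complexity Classes and Basic Facts}

\begin{definition}
Given $\varphi$, the problem \optConf\ asks for an optimal interpretation, written as a list of fractions, and \optVal\ asks for $\optVal(\varphi)$. Given also an integer $r\ge0$ in binary, \optDec\ asks whether $\optVal(\varphi)\ge4^{-r}$, that is, whether $\optCost(\varphi)\le r$.
\end{definition}

For circuits, $\optVal(\varphi)$ can have exponentially many digits, so there we consider only \optConf\ and \optDec.

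Hardness for \FPNP\ is under metric reductions, which make one query and do polynomial-time work before and after it. Our reduction works whichever optimal interpretation is returned. The problem \lexsat\ asks for the lexicographically smallest satisfying assignment of a Boolean CNF formula, or a report that there is none. It is \FPNP-complete by Krentel's theorem~\cite{Kre88}.\footnote{Krentel uses the largest satisfying assignment of a general formula. One passes to our version by flipping the variables and converting to CNF, with the auxiliary variables placed last.}

We refer to~\cite{FG06} for the parameterized classes $\mathrm{FPT}\subseteq\mathrm W[1]\subseteq\mathrm W[2]\subseteq\mathrm{W[SAT]}\subseteq\mathrm{W[P]}$, and use three facts about them. Deciding whether a graph has a dominating set of size at most $k$ is W[2]-complete. Deciding whether a Boolean formula has a satisfying assignment with exactly $k$ true variables is W[SAT]-complete. A problem is in W[P] if it can be decided in polynomial time with $O(k\log m)$ nondeterministic bits, where $k$ is the parameter and $m$ is the input size.

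For real $a,b\ge0$, with the convention $0\log0=0$, let
\[
H(a,b)=(a+b)\log_4(a+b)-a\log_4a-b\log_4b .
\]
Note that $0\le H(a,b)\le(a+b)/2$.

\begin{proposition}\label{prop:pinsker}
If $a+b>0$ and $p\in[0,1]$, then
\[
-a\log_4p-b\log_4(1-p)\ \ge\ H(a,b)+(a+b)\Big(p-\frac a{a+b}\Big)^2,
\]
with equality at $p=a/(a+b)$.
\end{proposition}

\begin{proof}
Let $q=a/(a+b)$. The left side equals $H(a,b)+(a+b)\,\mathrm{KL}(q\|p)/\ln4$, where $\mathrm{KL}$ is the relative entropy of Bernoulli distributions. Pinsker's inequality gives $\mathrm{KL}(q\|p)\ge2(p-q)^2$, and $\ln 4<2$.
\end{proof}

A \emph{proof tree} $T$ of a formula keeps the root, all children of each kept $\wedge$ node, and one child of each kept $\vee$ node. Suppose that $T$ has $a_i$ leaves $x_i$ and $b_i$ leaves $\neg x_i$. Put $c(T)=\sum_iH(a_i,b_i)$ and $\pi_T(x_i)=a_i/(a_i+b_i)$, reading $0/0$ as $1/2$. By distributivity, $\Cost(\varphi,\pi)$ is the least cost of a proof tree under $\pi$. This gives the following fact.

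\begin{proposition}[{\cite[Section 3.1]{PMVB23}}]\label{prop:tree}
We have $\optCost(\varphi)=\min_Tc(T)$. If $T$ attains the minimum, then $\pi_T$ is an optimal interpretation.
\end{proposition}

\section{Complexity of Confidence Maximization for Circuits}\label{sec:circuits}

\subsection{An Upper Bound for a Fixed Number of Variables}

\begin{theorem}\label{thm:circupper}
Fix $n$. For circuits on $n$ variables, \optConf\ is in \FPNP\ and \optDec\ is in $\mathrm{NP}$.
\end{theorem}

The difficulty is to compare confidences that have exponentially many digits. Following Etessami, Stewart and Yannakakis~\cite{ESY14}, who credit an earlier observation of Shub, we use linear forms in logarithms.

\begin{theorem}[{Baker and W\"ustholz~\cite{BW93}; see \cite[Theorem 3.1]{ESY14}}]\label{thm:bw}
For every $k$ there is a constant $c_k$ with the following property. Let $A\ge3$, and let $\alpha_i,\beta_i$ be integers with $1\le\alpha_i\le A$ and $|\beta_i|\le A$. Then $\sum_{i=1}^k\beta_i\ln\alpha_i$ is either zero or at least $\exp(-c_k(\ln A)^{k+1})$ in absolute value.
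\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:circupper}]
Call a proof tree of the unfolded circuit \emph{uniform} if it makes the same choice at all copies of each $\vee$ gate. Such a tree is described by at most $m$ bits. It has at most $2^m$ leaves, and its numbers $a_i,b_i$ can be computed gate by gate in polynomial time. Fix an optimal interpretation and choose a cheapest child at every $\vee$ gate. The resulting uniform tree has cost $\optCost(\varphi)$ under that interpretation, so it attains the minimum in Proposition~\ref{prop:tree}.

We may assume $r\le2^m$, since the all-$1/2$ interpretation has cost less than $2^m$. For uniform trees $T,T'$, the numbers $(c(T)-c(T'))\ln4$ and $(c(T)-r)\ln4$ are linear forms as in Theorem~\ref{thm:bw}, with $k=6n$ and $A=2^{m+2}$. Since $n$ is fixed, there is $\gamma=2^{-\poly(m)}$ such that $c(T)-c(T')$ and $c(T)-r$ are either zero or at least $\gamma$ in absolute value.

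In polynomial time we can compute a dyadic rational $\tilde c(T)$ within $\gamma/4$ of $c(T)$. Then $c(T)\le r$ if and only if $\tilde c(T)\le r+\gamma/2$, so \optDec\ is in NP. Moreover, every uniform tree that minimizes $\tilde c$ also minimizes $c$. We find such a tree $T$ by binary search and prefix search with an NP oracle, and output $\pi_T$.
\end{proof}

\subsection{\texorpdfstring{\FPNP}{FP(NP)}-Hardness for One Variable}

\begin{theorem}\label{thm:onevar}
For circuits on a single variable, \optConf\ is \FPNP-hard and \optDec\ is $\mathrm{NP}$-hard.
\end{theorem}

\noindent\emph{Proof Idea:} We place the $2^N$ assignments of a Boolean formula along a line, in Gray code order. We would like to extract the bits of a point $t$ on the line, but a circuit cannot subtract one cost from another. Instead we compute, for each Boolean literal, the squared distance from $t$ to the assignments that satisfy it. These functions can be obtained from parabolas by minima, averages and additive constants alone. Near $\pi(x)=1/2$ the entropy function is almost a parabola, and this lets a circuit simulate the three operations.

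\begin{definition}
A \emph{parabola program} of length $L$ is a sequence $f_1,\dots,f_L$ of functions of a real variable $t$, each given by an instruction of one of the forms
\[
f_k=(t-c)^2,\qquad f_k=\min(f_i,f_j),\qquad f_k=\tfrac12(f_i+f_j)+c .
\]
Here $i,j<k$ may be equal, and $c$ is an integer written in binary. The program computes $f_L$.
\end{definition}

\paragraph{An Illustrative Example.} The minimum of $(t-2)^2$ and $(t+2)^2$ is $(|t|-2)^2$, the squared distance to $\{-2,2\}$. Their average, minus $4$, is $t^2$, the squared distance to $\{0\}$. Now repeat with these two functions. Their minimum is the squared distance to $\{-2,0,2\}$. Their average, minus $1$, is $(|t|-1)^2$, the squared distance to $\{-1,1\}$. Each round halves the spacing of the points.

\medskip
This doubling is a monotone form of the folding constructions in~\cite{BN01,Yar17}. That such doubling is possible with maxima and positive combinations was shown in~\cite{HKS26}. Our additional observation is that omitting one fold fixes one bit of the Gray code.

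Let $N,h$ be positive integers and put $h_i=2^{N-i}h$ for $0\le i\le N$. The \emph{code point} of $\sigma\in\{\pm1\}^N$ is
\[
t_\sigma=\sum_{i=1}^N\sigma_1\cdots\sigma_i\,h_i .
\]
The map $\sigma\mapsto t_\sigma$ is a bijection onto the odd multiples of $h$ in $(-h_0,h_0)$, and it can be inverted in polynomial time from the binary expansion.

\begin{lemma}\label{lem:subcube}
Let $A=A_1\times\dots\times A_N$ with $\emptyset\ne A_i\subseteq\{\pm1\}$. A parabola program of length $2N+3$ that computes $\min_{\sigma\in A}(t-t_\sigma)^2$ can be constructed in time polynomial in $N$ and $\log h$.
\end{lemma}

\begin{proof}
Define $z_0=t$ and $z_i=\max_{\sigma_i\in A_i}(\sigma_iz_{i-1})-h_i$. For real $z$ and $\rho\ge0$, we have $(|z|-\rho)^2=\min\{(z-\rho)^2,(z+\rho)^2\}$ and $(\sigma_i z-\rho)^2=(z-\sigma_i\rho)^2$. Taking $\rho=h_i+c$ gives
\begin{equation}\label{eq:fold}
(z_i-c)^2=\min_{\sigma_i\in A_i}\big(z_{i-1}-\sigma_i(h_i+c)\big)^2\qquad\text{whenever }|c|\le h_i .
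\end{equation}
The new center satisfies $|\sigma_i(h_i+c)|\le h_{i-1}$. We can therefore apply~\eqref{eq:fold} for $i=N,\dots,1$, starting with $c=0$. This yields $z_N^2=\min_{\sigma\in A}(t-t_\sigma)^2$.

It remains to compute $z_N^2$. Let $P_i^{\pm}=(z_i\mp h_i)^2$. The functions $P_0^\pm$ are parabolas. Equation~\eqref{eq:fold}, with $c=h_i$ and with $c=-h_i$, gives
\[
P_i^+=\min_{\sigma_i\in A_i}P_{i-1}^{\sigma_i},\qquad
P_i^-=z_{i-1}^2=\tfrac12\big(P_{i-1}^++P_{i-1}^-\big)-h_{i-1}^2 .
\]
Each of these is one instruction, and so is $z_N^2=\frac12(P_N^++P_N^-)-h^2$.
\end{proof}

The next lemma turns a program into a circuit. We identify an interpretation of the single variable $x$ with the number $p=\pi(x)$.

\begin{lemma}\label{lem:simulate}
Given a parabola program of length $L$ that computes $f$, one can construct in polynomial time a circuit $\varphi$ on one variable and positive integers $D,E$ such that:
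\begin{enumerate}
\item $\big|2^{-L}\optCost(\varphi)-D-\min f\big|\le0.01$;
\item for every optimal $p$, the number $D(2p-1)/E$ is within distance $1$ of a point $s$ with $f(s)\le\min f+0.02$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $K$ be the maximum of $1$ and the squares of the constants in the program. Put $B=LK$ and $E=100B^2$, and compute an integer $D$ with $|D-E^2/\ln4|\le1$. Then
\begin{equation}\label{eq:sizes}
D\ge0.7E^2\qquad\text{and}\qquad B\le EB\le0.01E^2 .
\end{equation}
For $p\in(0,1)$, write
\[
u=-\log_4p,\qquad v=-\log_4(1-p),\qquad t(p)=\frac{E(v-u)}{2(u+v)} .
\]

\begin{claim}\label{clm:exact}
One can construct in polynomial time a circuit $\varphi$ that has infinite cost at $p\in\{0,1\}$ and satisfies $\Cost(\varphi,p)=2^L(u+v)\big(D+f(t(p))-t(p)^2\big)$ for all $p\in(0,1)$.
\end{claim}

\begin{proof}
Let $D_k=D-(L-k)K$. Say that a gate \emph{represents} a function $F$ \emph{at level $k$} if its cost is
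\[
2^k(u+v)\big(D_k+F(t(p))-t(p)^2\big)\qquad\text{for all }p\in(0,1).
\]
Direct substitution verifies the following rules.
\begin{itemize}
\item The parabola $(t-c)^2$ is represented at level $k$ by $x^a\wedge(\neg x)^b$, where $a=2^k(D_k+c^2+Ec)$ and $b=2^k(D_k+c^2-Ec)$. Both exponents are positive by~\eqref{eq:sizes}.
\item If $g,g'$ represent $F,F'$ at level $k$, then $g\vee g'$ represents $\min(F,F')$ at level $k$.
\item If $g,g'$ represent $F,F'$ at level $k-1$, then $g\wedge g'\wedge(x\wedge\neg x)^{2^k(K+c)}$ represents $\frac12(F+F')+c$ at level $k$. The exponent is nonnegative because $|c|\le K$.
\end{itemize}
The last rule, with $g=g'$ and $c=0$, moves a function up one level. Hence for $k=1,\dots,L$ in turn, we can represent all of $f_1,\dots,f_k$ at level $k$. This takes $O(L^2)$ applications of the rules, and all exponents have polynomially many bits. Let $\varphi$ be the gate for $f_L$ at level $L$. Each of its proof trees contains both $x$ and $\neg x$, so its cost at $0$ and at $1$ is infinite.
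\end{proof}

By induction on $k$, there are finite sets $S_k$ of pairs $(s,q)$, with $|s|\le K$ and $|q|\le kK$, such that
\[
f_k(t)=\min_{(s,q)\in S_k}\big(t^2-2st+q\big).
\]
Indeed, a parabola gives the pair $(c,c^2)$, a minimum gives a union, and an average gives the midpoints of pairs from the two sets, shifted by $(0,c)$. In particular, $\min f=\min_{(s,q)\in S_L}(q-s^2)$. By Claim~\ref{clm:exact},
\begin{equation}\label{eq:cost}
\Cost(\varphi,p)=2^L\min_{(s,q)\in S_L}\big[(D+q+Es)\,u+(D+q-Es)\,v\big].
\end{equation}

Fix $(s,q)\in S_L$, and put $X=D+q$ and $Y=Es$. Since $|s|,|q|\le B$, we get $X\ge E^2/2$ and $|Y|<X$ from~\eqref{eq:sizes}. By Proposition~\ref{prop:pinsker}, the bracket in~\eqref{eq:cost} has minimum $H(X+Y,X-Y)$, attained only at $p=(X+Y)/(2X)$. The expansion
\[
(1+y)\ln(1+y)+(1-y)\ln(1-y)=\sum_{j\ge1}\frac{y^{2j}}{j(2j-1)},
\]
whose coefficients sum to $\ln 4<2$, gives
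\[
H(X+Y,X-Y)=X-\frac1{\ln4}\Big(\frac{Y^2}X+\theta\,\frac{Y^4}{X^3}\Big)\qquad\text{for some }\theta\in[0,1].
\]
By the choice of $D$, we have $|X\ln4-E^2|\le(B+1)\ln4\le3B$. Therefore
\[
\Big|\frac{Y^2}X-s^2\ln4\Big|=\frac{s^2\,|E^2-X\ln4|}X\le\frac{6B^3}{E^2},
\qquad\frac{Y^4}{X^3}\le\frac{8B^4}{E^2}.
\]
It follows that $|H(X+Y,X-Y)-(D+q-s^2)|\le14B^4/E^2<0.01$. Minimizing over $S_L$ proves Item~1.

Now let $p$ be optimal, and let $(s,q)$ attain the minimum in~\eqref{eq:cost} at $p$. This pair minimizes $H(X+Y,X-Y)$ over $S_L$, and $p=(X+Y)/(2X)$. Hence $f(s)\le q-s^2\le\min f+0.02$. Also $D(2p-1)/E=Ds/X$, which differs from $s$ by $|sq|/X\le2B^2/E^2<1$. This proves Item~2.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:onevar}]
Let $\psi=C_1\wedge\dots\wedge C_M$ be a Boolean CNF formula on $y_1,\dots,y_N$, with $M,N\ge1$. By repeating clauses, we may assume that $W=M+N$ is a power of two. Identify True with $+1$ and False with $-1$, and let $\mathrm{val}(\sigma)=\sum_{j:\sigma_j=+1}2^{N-j}$. Thus \lexsat\ asks for the satisfying assignment of least value.

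Use the code points with $h=W2^N$. For a literal $\ell$ of $\psi$, let
\[
d_\ell(t)=\min\{(t-t_\sigma)^2:\sigma\text{ satisfies }\ell\},
\]
and define
\[
f=\frac1W\Bigg(\sum_{i=1}^M\min_{\ell\in C_i}d_\ell\ +\ \sum_{j=1}^N\min\big(d_{\neg y_j},\ d_{y_j}+W2^{N-j}\big)\Bigg).
\]
Lemma~\ref{lem:subcube} gives a program for each $d_\ell$. A constant is added by averaging a function with itself, and the outer average is a balanced tree of binary averages. So a program for $f$ can be constructed in polynomial time.

\begin{claim}\label{clm:f}
If $\sigma$ satisfies $\psi$, then $f(t_\sigma)\le\mathrm{val}(\sigma)$. If $t$ is any real number and $t_\sigma$ is a code point nearest to $t$, then $f(t)\ge(t-t_\sigma)^2$ and $f(t)\ge\mathrm{val}(\sigma)$; moreover, $f(t)\ge2^N$ unless $\sigma$ satisfies $\psi$.
\end{claim}

\begin{proof}
The first statement holds because $d_\ell(t_\sigma)=0$ for each literal $\ell$ true under $\sigma$. For the second, each of the $W$ summands is at least $(t-t_\sigma)^2$. Code points are at least $2h$ apart, so every other code point is at distance at least $h$ from $t$. Hence $d_\ell(t)\ge h^2\ge W2^N$ for each literal $\ell$ false under $\sigma$. A true variable $y_j$ therefore contributes at least $2^{N-j}$ to $f(t)$, and a falsified clause contributes at least $2^N$.
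\end{proof}

Apply Lemma~\ref{lem:simulate} to obtain $\varphi$, $D$ and $E$. By Claim~\ref{clm:f}, $\min f\le2^N-1$ if $\psi$ is satisfiable, and $\min f\ge2^N$ otherwise. So $\psi$ is satisfiable if and only if
\[
\optCost(\varphi)\le2^L(D+2^N)-2^{L-1}.
\]
This proves that \optDec\ is NP-hard.

Next, let $p$ be any optimal interpretation of $\varphi$. Round $\hat t=D(2p-1)/E$ to a nearest code point. Output its assignment if that assignment satisfies $\psi$, and otherwise report that $\psi$ is unsatisfiable. This is correct when $\psi$ is unsatisfiable.

Suppose that $\psi$ is satisfiable, with smallest satisfying assignment $\sigma^*$. By Claim~\ref{clm:f}, $\min f=\mathrm{val}(\sigma^*)$. The point $s$ from Lemma~\ref{lem:simulate} then has $f(s)<\mathrm{val}(\sigma^*)+1\le2^N$. By the claim again, the code point nearest to $s$ is $t_{\sigma^*}$, and $|s-t_{\sigma^*}|<2^{N/2}$. Hence $|\hat t-t_{\sigma^*}|<2^{N/2}+1<h$, and the procedure outputs $\sigma^*$. Thus \lexsat\ metric reduces to \optConf.
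\end{proof}

\section{Complexity of Confidence Maximization for Formulae}\label{sec:formulae}

Without sharing, proof trees have at most $m$ leaves, and a fixed number of variables no longer gives a hard problem. We show that the degree of the polynomial must still grow with $n$, unless $\mathrm{FPT}=\mathrm{W[SAT]}$.

\begin{theorem}\label{thm:formula}
For formulae, \optConf\ and \optVal\ can be solved in time $(m+1)^{2n}\poly(m)$. With parameter $n$, the problem \optDec\ is in $\mathrm{W[P]}$ and is $\mathrm{W[SAT]}$-hard. It is $\mathrm W[2]$-hard for conjunctions of DNF formulae.
\end{theorem}

\noindent\emph{Proof Idea:} A high power of $x^j\wedge(\neg x)^{Q-j}$ has a sharp peak at $j/Q$. After we equalize the heights of these peaks, one confidence variable behaves like a variable with $Q-1$ possible values. This is in the spirit of the ``$k\log n$ trick'' of~\cite{ADF95}.

\begin{definition}
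A \emph{selection formula} on variables $\xi_1,\dots,\xi_k\in\{1,\dots,Q-1\}$ is a Boolean formula built with $\wedge$ and $\vee$ from atoms $[\xi_i=j]$. The number $Q$ is given in unary.
\end{definition}

\begin{lemma}\label{lem:select}
Given a selection formula $\chi$ on $k$ variables, one can construct in polynomial time a formula $\chi^*$ on $k+1$ variables and an integer $r$ such that $\chi$ is satisfiable if and only if $\optCost(\chi^*)\le r$. If $\chi$ is a conjunction of disjunctions of atoms, then $\chi^*$ is a conjunction of DNF formulae.
\end{lemma}

\begin{proof}
Define the degree of a subformula to be $1$ at an atom, the sum of the children's degrees at $\wedge$, and their maximum at $\vee$. Let $g=\deg\chi$, $R=4Qg$ and $r=gRQ$.

The variables of $\chi^*$ are $x_1,\dots,x_k$ and $z$. The variable $z$ occurs only in copies of $\kappa=z\wedge\neg z$. By monotonicity we may fix $\pi(z)=1/2$, so that $\kappa$ has cost $1$. Replace the atom $[\xi_i=j]$ by
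\[
\big(x_i^j\wedge(\neg x_i)^{Q-j}\big)^R\wedge\kappa^{\,RQ-\lceil R\,H(j,Q-j)\rceil}.
\]
The last exponent is nonnegative. It can be computed exactly, because $4^{RH(j,Q-j)}$ is a rational number with polynomially many bits. By Proposition~\ref{prop:pinsker}, the replacement has cost at most $RQ$ when $\pi(x_i)=j/Q$, and it always has cost greater than
\begin{equation}\label{eq:atom}
RQ-1+RQ\,\big(\pi(x_i)-j/Q\big)^2 .
\end{equation}
Translate conjunctions to conjunctions. Translate a disjunction $\gamma=\bigvee_i\gamma_i$ to
\[
\gamma^*=\bigvee_i\big(\gamma_i^*\wedge\kappa^{\,RQ(\deg\gamma-\deg\gamma_i)}\big).
\]
The result has polynomial size. A disjunction of atoms becomes a DNF formula, which gives the last statement of the lemma.

Suppose that $\xi$ satisfies $\chi$, and put $\pi(x_i)=\xi_i/Q$. By induction, $\Cost(\gamma^*,\pi)\le RQ\deg\gamma$ for every subformula $\gamma$ true under $\xi$. Hence $\optCost(\chi^*)\le r$.

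Suppose instead that $\chi$ is unsatisfiable. Given $\pi$, choose $\xi_i\in\{1,\dots,Q-1\}$ with $\xi_i/Q$ nearest to $\pi(x_i)$. If $j\ne\xi_i$, then $|\pi(x_i)-j/Q|\ge1/(2Q)$, so~\eqref{eq:atom} is at least $RQ-1+g$. By induction, every subformula $\gamma$ has $\Cost(\gamma^*,\pi)>(RQ-1)\deg\gamma$, and every subformula false under $\xi$ has $\Cost(\gamma^*,\pi)>(RQ-1)\deg\gamma+g$. Taking $\gamma=\chi$ and $\pi$ optimal gives $\optCost(\chi^*)>r$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:formula}]
By Proposition~\ref{prop:tree}, some optimal interpretation uses only fractions with denominator at most $m$. There are at most $(m+1)^{2n}$ such interpretations, and each can be evaluated exactly in polynomial time. This gives the algorithm. Guessing one of them takes $O(n\log m)$ bits, and a threshold $r\ge m$ is always met, so \optDec\ is in W[P].

For W[SAT]-hardness, let $\psi$ be a Boolean formula on $y_1,\dots,y_N$, with $N\ge2$, and let $1\le k\le N$. Push the negations to the leaves and put $Q=N+1$. Replace $y_j$ by $\bigvee_{i\le k}[\xi_i=j]$, and $\neg y_j$ by $\bigwedge_{i\le k}\bigvee_{j'\ne j}[\xi_i=j']$. Then conjoin
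\[
\bigwedge_{i<k}\ \bigvee_{j<j'}\big([\xi_i=j]\wedge[\xi_{i+1}=j']\big),
\]
which says that $\xi_1<\dots<\xi_k$. The resulting selection formula is satisfiable exactly when $\psi$ has a satisfying assignment with $k$ true variables.

For W[2]-hardness, take a graph on $\{1,\dots,N\}$, and let $B_v$ be the closed neighborhood of $v$. The graph has a dominating set of size at most $k$ exactly when $\bigwedge_v\bigvee_{i\le k,\,j\in B_v}[\xi_i=j]$ is satisfiable.

In both cases, Lemma~\ref{lem:select} gives an equivalent instance of \optDec\ with $n=k+1$. In the second case it is a conjunction of DNF formulae.
\end{proof}

\section{Complexity of Confidence Maximization for CNF Formulae}\label{sec:cnf}

\subsection{An Upper Bound}

Optimal scores for CNF formulae can still have large denominators. However, the best literal of each clause depends only on the \emph{order} of the scores. We search over orders by dynamic programming in the style of Held and Karp~\cite{HK62}, with partial assignments in place of subsets.

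\begin{theorem}\label{thm:dp}
For CNF formulae, and for disjunctions of CNF formulae, \optConf\ and \optVal\ can be solved in time $3^n$ times a polynomial in the input size.
\end{theorem}

A \emph{signed order} of $n$ variables is a listing $\ell_1,\dots,\ell_{2n}$ of their literals with $\ell_{2n+1-i}=\neg\ell_i$. It is \emph{compatible} with $\pi$ if $\pi(\ell_1)\le\dots\le\pi(\ell_{2n})$. Every $\pi$ has a compatible signed order: choose for each variable a literal of score at most $1/2$, and sort the chosen literals.

\begin{proof}
A disjunction is optimized by optimizing each disjunct, so let $\varphi$ be a CNF formula. For a set $S$ of literals, let $w(S)$ be the number of clauses contained in $S$, and let $S^\circ=\{\ell:\neg\ell\notin S\}$.

Form a directed acyclic graph on the $3^n$ consistent sets of literals. Whenever $S'$ is obtained from $S$ by adding one literal, include an arc from $S$ to $S'$ of length
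\begin{equation}\label{eq:arc}
H\big(w(S')-w(S),\ w(S^\circ)-w(S'^\circ)\big).
\end{equation}
The paths from $\emptyset$ to sets of size $n$ correspond to the signed orders, through $S_i=\{\ell_1,\dots,\ell_i\}$.

Given a signed order, let $T$ be the proof tree that selects the last literal of every clause. For $i\le n$, the literal $\ell_i$ is selected $w(S_i)-w(S_{i-1})$ times. Since $S_i^\circ=\{\ell_1,\dots,\ell_{2n-i}\}$, the literal $\neg\ell_i$ is selected $w(S_{i-1}^\circ)-w(S_i^\circ)$ times. So the path has length $c(T)$, which is at least $\optCost(\varphi)$.

If the order is compatible with an optimal $\pi$, then $T$ selects a literal of maximum score in every clause. In that case $c(T)\le\Cost(\varphi,\pi)=\optCost(\varphi)$. Thus a shortest path has length $\optCost(\varphi)$, and its tree $T$ gives an optimal interpretation $\pi_T$. For exact arithmetic we store a path length $\lambda$ as $4^\lambda$, which is a rational number with $O(m\log m)$ bits.
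\end{proof}

\begin{remark}
Theorems~\ref{thm:formula} and~\ref{thm:dp} cover every alternation pattern of connectives. With parameter $n$, \optDec\ is in $\mathrm{FPT}$ for the pattern ${\vee}{\wedge}{\vee}$ and its subpatterns. Every other pattern contains ${\wedge}{\vee}{\wedge}$ and is $\mathrm W[2]$-hard.
\end{remark}

\subsection{Relation to CNF Satisfiability}

\begin{theorem}\label{thm:three}
Let $\alpha\ge0$. Suppose that \optVal\ can be solved in time $3^{\alpha n}\poly(n+m)$ for CNF formulae without tautological clauses, where clauses may be repeated and have any width. Then for every $\varepsilon>0$, satisfiability of Boolean CNF formulae with $N$ variables and $m_0$ clauses of any width can be decided in time $2^{(\alpha+\varepsilon)N}\poly(N+m_0)$.
\end{theorem}

\noindent\emph{Proof Idea:} We split the confidence variables into blocks and force each block to take a fixed list of scores, in an arbitrary signed order. The literals of lowest score form a partial assignment, so a block of $d$ variables can store almost $d\log_23$ bits. Inclusion--exclusion lets clauses test these partial assignments. Changing the base by grouping variables is a device used in~\cite{LMS18}, and we shorten clauses by Schuler's method~\cite{Sch05}.

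\medskip
We use the following integral formula. Let $S_\tau=\{\ell:\pi(\ell)\le\tau\}$, and let $\mu$ be the measure $d\tau/(\tau\ln4)$ on $(0,1)$. For every clause $C$,
\begin{equation}\label{eq:layer}
\Cost(C,\pi)=-\log_4\max_{\ell\in C}\pi(\ell)=\int\mathbf 1[C\subseteq S_\tau]\,d\mu(\tau).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:three}]
We have $\sum_{s=0}^d\binom ds2^s=3^d$. So for each large $d$ there is $s$ with $1\le s<d$ and $\binom ds2^s\ge3^d/(d+1)$. Let $\beta=\lfloor\log_2(\binom ds2^s)\rfloor$. As $\beta/d\to\log_23$, we can fix $d$ with
\begin{equation}\label{eq:rate}
\alpha d\log_23\le(\alpha+\varepsilon/2)\beta .
\end{equation}

We use $g=\lceil N/\beta\rceil$ blocks of $d$ variables each, and one more variable $z$. Call an interpretation \emph{standard} if $\pi(z)=1/2$ and every block has a signed order with $\pi(\ell_i)=i/(2d)$ for $1\le i\le d$. The \emph{state} of the block is then $\{\ell_1,\dots,\ell_s\}$. Every consistent set of $s$ literals of the block is a possible state, independently of the other blocks.

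Let $\Lambda$ be the conjunction of $z$, $\neg z$, and all consistent clauses of one or two literals that lie within a block. Let $\lambda=1+g\sum_{i=1}^dH(i,2d-i)$.

\begin{claim}\label{clm:lock}
Every standard interpretation gives $\Lambda$ the cost $\lambda$. Let $\Gamma$ be a CNF formula with $L$ clauses, and let $\gamma$ be its least cost over standard interpretations. Then for every integer $M\ge1$,
\[
M\lambda+\gamma-d^2L^2/M\ \le\ \optCost(\Lambda^M\wedge\Gamma)\ \le\ M\lambda+\gamma .
\]
\end{claim}

\begin{proof}
In a signed order of a block, for $i\le d$, the literal $\ell_i$ is last in $i$ clauses of $\Lambda$, and $\neg\ell_i$ is last in $2d-i$ clauses. By Proposition~\ref{prop:pinsker}, a standard interpretation therefore gives $\Lambda$ the cost $\lambda$. The upper bound follows.

Now let $\pi$ be arbitrary. Choose a compatible signed order in each block, let $\hat\pi$ be the standard interpretation with these orders, and let $\delta=\|\pi-\hat\pi\|_\infty$. The same count and Proposition~\ref{prop:pinsker} give $\Cost(\Lambda,\pi)\ge\lambda+\delta^2$. Every literal has $\hat\pi(\ell)\ge1/(2d)$, so $\pi(\ell)\le(1+2d\delta)\hat\pi(\ell)$. Hence
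\[
\Cost(\Gamma,\pi)\ge\Cost(\Gamma,\hat\pi)-L\log_4(1+2d\delta)\ge\gamma-2dL\delta .
\]
The lower bound follows from $M\delta^2-2dL\delta\ge-d^2L^2/M$.
\end{proof}

For a nonempty set $J$ of blocks, let $\Omega_J$ be the conjunction of all consistent clauses over $z$ and the variables of these blocks. Permuting and negating variables within blocks preserves $\Omega_J$. It therefore has the same cost $\omega_J$ under all standard interpretations. Put $\Delta=\log_4(1+1/s)$, and note that $\Delta\ge1/((s+1)\ln4)>1/(2d)$.

\begin{claim}\label{clm:test}
Prescribe a state for each block in $J$. One can construct a CNF formula with at most $2\cdot3^{d|J|+1}$ clauses, all consistent, whose cost under a standard interpretation is $\omega_J+\Delta$ if every block in $J$ has its prescribed state, and $\omega_J$ otherwise.
\end{claim}

\begin{proof}
Let $U$ be the union of the prescribed states. Let $F$ be the set of variables in the blocks of $J$ that do not occur in $U$. With an indeterminate $e_\ell$ for each literal, expand
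\begin{equation}\label{eq:ie}
(1-e_z)\prod_{\ell\in U}e_\ell\prod_{x\in F}(1-e_x-e_{\neg x})=\sum_C\eta_C\prod_{\ell\in C}e_\ell .
\end{equation}
Here $C$ ranges over the clauses of $\Omega_J$, and $\eta_C\in\{-1,0,1\}$. Take $1+\eta_C$ copies of each $C$.

By~\eqref{eq:layer}, the cost under a standard $\pi$ is $\omega_J$ plus the $\mu$-integral of~\eqref{eq:ie} at $e_\ell=\mathbf 1[\ell\in S_\tau]$. For $\tau\ge1/2$, the factor $1-e_z$ vanishes. For $\tau<1/2$, the set $S_\tau$ is consistent, so~\eqref{eq:ie} is the indicator that the restriction of $S_\tau$ to the blocks of $J$ equals $U$. This happens exactly when all states are as prescribed and $s/(2d)\le\tau<(s+1)/(2d)$. That interval has measure $\Delta$.
\end{proof}

We first treat a Boolean formula $\psi$ with between $1$ and $m_0$ clauses, each of at most $k$ literals. Split its variables into $g$ groups of size at most $\beta$. Fix a surjection from the states of the $j$th block onto the assignments to the $j$th group. For each clause of $\psi$, let $J$ be the set of blocks that it involves, and take the formula of Claim~\ref{clm:test} for every choice of states on $J$ that falsifies the clause. Let $\Gamma$ be the conjunction of all these formulae, and let $\omega$ be the sum of their constants $\omega_J$.

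The formula $\Gamma$ has $L\le6m_09^{dk}$ clauses. Under a standard interpretation, its cost is $\omega$ plus $\Delta$ times the number of clauses of $\psi$ falsified by the encoded assignment. Take $M=2d^3L^2+1$, so that $d^2L^2/M<\Delta$. By Claim~\ref{clm:lock},
\[
\psi\text{ is satisfiable}\iff\optVal(\Lambda^M\wedge\Gamma)\ge4^{-(M\lambda+\omega)} .
\]
The threshold is a rational number, obtained by evaluating $\Lambda$ and the formulae $\Omega_J$ at any standard interpretation. The instance has $gd+1$ variables. By~\eqref{eq:rate}, we can thus decide $\psi$ in time
\begin{equation}\label{eq:time}
2^{(\alpha+\varepsilon/2)N}\poly(N+m_0+2^k).
\end{equation}

For arbitrary width, let $k=\lceil(2/\varepsilon)\log_2(m_0+1)\rceil$, and delete the tautological clauses of the Boolean input. While some clause has more than $k$ literals, choose $k$ of them and branch. In the left branch, replace the clause by these $k$ literals. In the right branch, set all $k$ literals to False and simplify. The formula is satisfiable if and only if one of the branches is.

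A path in this tree has at most $m_0$ left steps and at most $N/k$ right steps. A leaf is determined by the number of left steps that precede each of its right steps. So there are at most $(N+1)(m_0+1)^{N/k}\le(N+1)2^{\varepsilon N/2}$ leaves. A leaf with no clauses, or with a clause that has become empty, is decided directly. Any other leaf is decided in time~\eqref{eq:time}. Since $2^k$ is polynomial in $m_0$, the theorem follows.
\end{proof}

\subsection{The Number of Evaluations}

The Boolean truth-table method only evaluates the formula. For algorithms of this kind, the base $3$ is optimal without any hypothesis. Unlike Theorem~\ref{thm:three}, the lower bound here uses tautological clauses and formulae with $4^n-1$ clauses.

\begin{theorem}\label{thm:query}
Consider deterministic algorithms that are given $n$ and can access an arbitrary CNF formula $\varphi$ on $n$ variables only by asking for exact values $\Conf(\varphi,\pi)$. To compute $\optVal(\varphi)$, $2n3^n$ evaluations suffice, and $(3^n-1)/n$ evaluations are necessary.
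\end{theorem}

\begin{proof}
The graph in the proof of Theorem~\ref{thm:dp} has $2n3^{n-1}$ arcs. For an arc that adds the $i$th literal, take a signed order whose path uses it, and an interpretation with $0<\pi(\ell_1)<\dots<\pi(\ell_n)<1/2$. As $p=\pi(\ell_i)$ varies in a small interval, the cost is $-a\log_4p-b\log_4(1-p)+c$, where $a,b$ are the arguments of $H$ in~\eqref{eq:arc} and $c$ is constant. The curve $(-\log_4p,-\log_4(1-p))$ is strictly convex, so three evaluations determine $a$ and $b$. This proves the upper bound.

For the lower bound, let $\Phi$ be the conjunction of all $4^n-1$ clauses. For a nonempty consistent set $U$, expand
\[
\prod_{\ell\in U}e_\ell\prod_{\ell\notin U}(1-e_\ell)=\sum_C\eta_C\prod_{\ell\in C}e_\ell ,
\]
and let $\Phi_U$ have $1-\eta_C$ copies of each clause $C$. Every set $S\ne U$ of literals contains equally many clauses of $\Phi$ and of $\Phi_U$, while $U$ contains one fewer clause of $\Phi_U$. By~\eqref{eq:layer}, an evaluation at $\pi$ distinguishes the two formulae only if $U=S_\tau$ for some $\tau$. The sets $S_\tau$ form a chain, so this holds for at most $n$ choices of $U$.

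In any signed order, $\ell_i$ is last in $2^{i-1}$ clauses of $\Phi$. All paths in the graph for $\Phi$ therefore have equal length, and every signed order gives an optimal interpretation
\[
\pi(\ell_i)=\frac{2^{i-1}}{2^{i-1}+2^{2n-i}} .
\]
These scores are strictly increasing in $i$. If the order starts with the literals of $U$, then $S_\tau=U$ on an interval of positive measure. Hence $\optCost(\Phi_U)<\optCost(\Phi)$. A correct algorithm run on $\Phi$ must thus distinguish it from all $3^n-1$ formulae $\Phi_U$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

Over the Viterbi semiring, the benefit of having few variables depends on the form of the input. CNF formulae have an analogue of the truth table, indexed by the $3^n$ partial assignments. General formulae have none unless $\mathrm{FPT}=\mathrm{W[SAT]}$, and circuits are hard with a single variable.

Three questions remain. Our upper bound for circuits needs $n$ to be fixed, because of the dependence on the number of terms in Theorem~\ref{thm:bw}; does it hold for all $n$? Is \optDec\ for formulae complete for W[SAT] or for W[P]? Finally, the reduction in Theorem~\ref{thm:three} produces clauses of logarithmic width. How quickly can \optConf\ be solved when the width is fixed?

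\end{document}
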